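# Tight rates for fast dual proximal gradient algorithms with backtracking: a transition from $1/N^{1.5}$ to $1/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fast dual proximal gradient (FDPG) method, which is FISTA applied to a dual problem, for minimizing a strongly convex function plus a Lipschitz convex function. Let $L_F$ be the Lipschitz constant of the dual gradient, and let standard backtracking start from an estimate $L\le L_F$. For fixed $L_F/L$ and unrestricted dimension, we prove that the smallest primal error among $N$ iterates has worst-case order $1/N^{1.5}$ if $L>L_F/2$, and order $1/N$ if $L\le L_F/2$. The same holds for the proximal gradient norm, which answers a question of Kim and Fessler. Our bounds also cover their generalized method with $t_k=(k+a)/a$, for $a$ in a bounded range. Neither its exponent $1.5$ nor the factor $1/\sqrt{a-2}$ in its guarantee can be improved.

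## 1 Introduction

This paper examines how slowly accelerated dual-based proximal gradient methods can converge when the step size is found by backtracking. The objective is the sum of a strongly convex function and a Lipschitz convex function. The criterion is the smallest primal error among the first $N$ iterates.

The FDPG method of Beck and Teboulle [1] applies FISTA [2] to the dual problem, and its primal error is $O(1/N)$. Kim and Fessler [3] bounded the primal error by the dual proximal gradient norm. Using the momentum of [4] with $t_k=(k+a)/a$ and $a>2$, they obtained a generalized FDPG (GFDPG) method whose best iterate has error $O(1/(\sqrt{a-2}\,N^{1.5}))$, with or without backtracking. This bound degenerates as $a\to2$. In a footnote to [3, Section 4.3], they asked whether FDPG itself decreases the proximal gradient norm faster than $O(1/N)$.

The results known for constant steps suggest a positive answer. For smooth unconstrained problems and step $1/L_F$, Nesterov's method has best-iterate gradient norm $O(1/N^{1.5})$. This was observed numerically in [6] and proved in [5]. Du [7] recently showed that the bound of [5] is attained at the extrapolated points for $N\ge7$, and noted that the example does not cover the points obtained after the gradient steps. For composite problems, Monteiro and Svaiter [8] and Li, Shi and Yuan [9] proved the same rate for steps strictly shorter than $1/L_F$.

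We show that under backtracking the answer depends on a sharp threshold. Suppose that the accepted estimates are nondecreasing and lie between $L$ and a fixed multiple of $L$, and put $\kappa=L_F/L$. Let the method start at the origin, within distance $R$ of a dual solution, and let the nonsmooth term be $\gamma$-Lipschitz with $\gamma\ge2R$. For $1\le\kappa\le N^3$ and $a$ in a bounded range, Theorems 4.1 and 5.1 show that the worst-case best-iterate primal error is, up to constant factors,

$$
\gamma LR\left(\frac{1}{N\sqrt{1+N\,[\,a-2+(2-\kappa)_+^2\,]}}+\frac{\sqrt\kappa}{N^{1.5}}\right).
\tag{1.1}
$$

Here FDPG corresponds to $a=2$. Without the factor $\gamma$, the same formula gives the worst-case proximal gradient norm.

Thus FISTA has the rate $1/N^{1.5}$ when its accepted steps stay below $2/L_F$ by a fixed margin, which includes the usual step $1/L_F$. At $2/L_F$ it loses that rate, even on smooth unconstrained problems and even though every step passes the backtracking test. The modification proposed in [3] therefore improves the worst-case order exactly when $\kappa\ge2$.

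The lower bounds concern these particular methods, and the hard instance depends on $N$ and has dimension $O(N)$. Other algorithms reach $O(1/N^2)$ for the proximal gradient norm [10] or for the primal error [11].

Section 2 states the problem and its dual, and Section 3 describes the methods. Section 4 proves the upper bound. Section 5 constructs the matching instances, with three proofs deferred to the Appendix. Section 6 gives conclusions.

## 2 The composite problem and its dual

### 2.1 The primal problem

We work in finite-dimensional Euclidean spaces and consider

$$
x_*:=\arg\min_x\{H(x):=f(x)+g(Ax)\},
\tag{P}
$$

where $f$ is proper, closed and $\sigma$-strongly convex, and $A$ is a nonzero matrix. Throughout we use the following form of [3, Assumption 2].

**Assumption 1.** The function $g$ is convex, finite and $\gamma$-Lipschitz.

### 2.2 The dual problem

Let $F(y):=f^*(A^\top y)$ and $G(y):=g^*(-y)$. The dual problem is

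$$
y_*\in\arg\min_y\{\tilde q(y):=F(y)+G(y)\}.
\tag{D}
$$

By Assumption 1, $\operatorname{dom}G$ lies in the ball of radius $\gamma$ about the origin. The primal vector associated with $y$ is $x(y):=\nabla f^*(A^\top y)$. The gradient $\nabla F(y)=Ax(y)$ is Lipschitz with constant $L_F:=\|A\|^2/\sigma$ [1, Lemma 3.1]. Hence [12, Theorem 2.1.5]

$$
D_F(y,w):=F(y)-F(w)-\langle\nabla F(w),y-w\rangle\ \ge\ \frac{\|\nabla F(y)-\nabla F(w)\|^2}{2L_F}.
\tag{2.1}
$$

Weak duality and the Fenchel equality $f(x(y))+F(y)=\langle y,\nabla F(y)\rangle$ give the standard gap formula

$$
H(x(y))-H(x_*)\le H(x(y))+\tilde q(y)=\sup_z\{\langle\nabla F(y),y-z\rangle+G(y)-G(z)\}.
\tag{2.2}
$$

We write $p_\lambda(y):=\operatorname{prox}_{G/\lambda}(y-\nabla F(y)/\lambda)$, and measure the proximal gradient norm by

$$
\operatorname{res}(y):=L_F\|p_{L_F}(y)-y\|.
$$

## 3 Accelerated dual methods with backtracking

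### 3.1 The FDPG and GFDPG methods

> **GFDPG with backtracking [3]**
>
> Input: $L_0>0$, $y_0=w_0$, and parameters $t_k$, with $T_k:=\sum_{i=0}^kt_i$ and $T_{-1}:=0$.
>
> For $k\ge0$, choose $L_{k+1}\ge L_k$ such that $y_{k+1}:=p_{L_{k+1}}(w_k)$ passes the test
> $$D_F(y_{k+1},w_k)\le\tfrac{L_{k+1}}2\|y_{k+1}-w_k\|^2.\tag{3.1}$$
> With $m_k:=w_k-y_k$ and $d_k:=y_{k+1}-w_k$, set $w_{k+1}:=y_{k+1}+m_{k+1}$, where
> $$m_{k+1}=\beta_km_k+\rho_kd_k,\qquad \beta_k:=\frac{t_{k+1}T_{k-1}}{t_kT_{k+1}},\qquad \rho_k:=\frac{t_{k+1}(t_k-1)}{T_{k+1}}.\tag{3.2}$$

*Standard backtracking* [2] first tries $L_{k+1}=L_k$, and multiplies the estimate by a fixed factor until (3.1) holds.

We fix $\bar a\ge2$ and treat two choices of parameters together.

* FDPG uses $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. For this choice we set $a:=2$.
* GFDPG uses $t_k=(k+a)/a$ with $2\le a\le\bar a$.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and may change between occurrences. They depend only on $\bar a$, unless stated otherwise.

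### 3.2 Properties of the coefficients

For FDPG we have $T_k=t_k^2$ and $\beta_k=\rho_k=(t_k-1)/t_{k+1}$. The increments $t_{k+1}-t_k$ lie in $[\frac12,1]$ and tend to $\frac12$. For GFDPG,

$$
T_k=\frac{(k+1)(k+2a)}{2a},\qquad T_k-t_k^2=\frac{(a-2)k^2+a(2a-3)k}{2a^2},
$$

$$
\beta_k=\frac{k(k+2a-1)(k+a+1)}{(k+2)(k+2a+1)(k+a)},\qquad \rho_k=\frac{2k(k+a+1)}{a(k+2)(k+2a+1)}.
$$

In both cases $\beta_0=\rho_0=0$, so $w_1=y_1$. For $k\ge1$ we have $\beta_k,\rho_k\in[c,1)$ and

$$
T_{k-1}\ge ck^2,\qquad t_k/T_k\le C/k,\qquad T_k-t_k^2\ge c(a-2)k^2,
\tag{3.3}
$$

$$
\rho_k=2/a+O(1/k),\qquad c\le k(1-\beta_k)\le C,\qquad k(1-\beta_k)\to3.
\tag{3.4}
$$

The limit is uniform in $a$.

Given $L\le L_F$, we use the notation

$$
\kappa:=\frac{L_F}L,\qquad \delta:=(2-\kappa)_+,\qquad \varepsilon:=a-2+\delta^2,
$$

$$
B_N:=\frac1{N\sqrt{1+\varepsilon N}},\qquad \Gamma_N:=B_N+\frac{\sqrt\kappa}{N^{1.5}}.
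$$

## 4 Upper bound on the primal error

In this section we assume that $N\ge1$ and

$$
\|y_0-y_*\|\le R,\qquad L\le L_1\le\dots\le L_{N+1}\le\omega L.
\tag{4.1}
$$

Constants may also depend on $\omega$. In Lemmas 4.1 and 4.2 we normalize $L=R=1$, by replacing $\tilde q(y)$ with $\tilde q(Ry)/(LR^2)$.

### 4.1 Preliminaries

The optimality condition of the proximal step gives

$$
e_{k+1}:=-L_{k+1}d_k-\nabla F(w_k)\in\partial G(y_{k+1}).
$$

Put $v_{k+1}:=y_{k+1}-y_k=m_k+d_k$. For $k\ge1$, define the *loss*

$$
\ell_k:=\Big[\tfrac{L_{k+1}}2\|d_k\|^2-D_F(y_{k+1},w_k)\Big]+D_F(y_k,w_k)+\Big[G(y_k)-G(y_{k+1})+\langle e_{k+1},v_{k+1}\rangle\Big].
$$

Each of its three terms is nonnegative. Expanding them gives

$$
\tilde q(y_k)-\tilde q(y_{k+1})=\ell_k-\tfrac{L_{k+1}}2\|d_k\|^2+L_{k+1}\langle d_k,v_{k+1}\rangle.
\tag{4.2}
$$

By (2.1), the vector $r_k:=\nabla F(y_k)-\nabla F(w_k)$ satisfies

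$$
\|r_k\|^2\le2L_F\ell_k.
\tag{4.3}
$$

The first lemma is the argument of [3, Appendix] with the losses retained.

**Lemma 4.1.** *For $0\le k\le N$ we have $\|y_{k+1}-y_*\|\le1$ and $\|m_k\|+\|d_k\|\le C/(k+1)$. Moreover,*

$$
\sum_{k=1}^Nk^2\big(\ell_k+(a-2)\|d_k\|^2\big)\le C.
\tag{4.4}
$$

*Proof.* Let $s_0:=y_0$ and $s_{k+1}:=s_k+t_kd_k$. Induction in (3.2) gives $m_k=(t_k/T_k)(s_k-y_k)$, that is, $T_kw_k=T_{k-1}y_k+t_ks_k$.

Write $E_k:=\tilde q(y_k)-\tilde q(y_*)$. Convexity and (3.1) give [2, Lemma 2.3]

$$
E_{k+1}\le-\tfrac{L_{k+1}}2\|d_k\|^2-L_{k+1}\langle w_k-y_*,d_k\rangle.
\tag{4.5}
$$

Combine $t_k$ times (4.5) with $T_{k-1}$ times (4.2), omitting the latter when $k=0$. This yields

$$
\frac{T_kE_{k+1}-T_{k-1}E_k+T_{k-1}\ell_k}{L_{k+1}}+\frac{T_k-t_k^2}2\|d_k\|^2\le\frac{\|s_k-y_*\|^2-\|s_{k+1}-y_*\|^2}2.
$$

Since $L_k\le L_{k+1}$, these inequalities telescope. With (3.3), they give (4.4), $E_k\le C/k^2$ and $\|s_k-y_*\|\le1$.

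Inequality (4.5) also implies $\|y_{k+1}-y_*\|\le\|w_k-y_*\|$. By induction, $y_k$ and $w_k$ stay within distance $1$ of $y_*$. Hence $\|d_0\|\le2$ and $\|m_k\|\le2t_k/T_k$. Finally, for $k\ge1$, (4.2) gives $\frac12\|d_k\|^2\le E_k+\|m_k\|\|d_k\|$, so $\|d_k\|\le C/k$. ∎

### 4.2 Accepted steps below $2/L_F$

For FDPG, (4.4) contains no term in $\|d_k\|^2$. The next lemma recovers such a term when $\kappa<2$, using a second telescoping quantity. Let $I:=\{\lceil N/2\rceil,\dots,N\}$.

**Lemma 4.2.** *The sum $Z:=\sum_{k\in I}\|d_k\|^2$ satisfies $Z\le CNB_N^2$.*

*Proof.* Lemma 4.1 gives $Z\le C/N$ and $(a-2)Z\le C/N^2$. It remains to prove $\delta^2Z\le C/N^2$ when $\kappa<2$.

Put $h_k:=\nabla F(y_k)+e_k$. Fix $k\in I$, write $\lambda:=L_{k+1}$, and set

$$
\Delta_k:=\nabla F(y_{k+1})-\nabla F(w_k)=h_{k+1}+\lambda d_k.
$$

Since $\kappa<2$, we have $\|\Delta_k\|\le2\|d_k\|$ and $\|h_{k+1}\|\le C\|d_k\|$, and likewise $\|h_k\|\le C\|d_{k-1}\|$.

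We use three inequalities. First, (2.1), convexity of $G$ and (4.2) give

$$
\frac{\|\Delta_k-r_k\|^2}{2\kappa}\le D_F(y_k,y_{k+1})\le\ell_k-\tfrac\lambda2\|d_k\|^2+\lambda\langle d_k,v_{k+1}\rangle+\langle h_{k+1},v_{k+1}\rangle.
\tag{4.6}
$$

Second, $D_F(y_{k+1},w_k)\ge\frac\lambda2\|d_k\|^2-\ell_k$, so

$$
\frac{\|\Delta_k\|^2}{2\kappa}\le D_F(w_k,y_{k+1})\le\ell_k+\langle\Delta_k,d_k\rangle-\tfrac\lambda2\|d_k\|^2=\ell_k+\langle h_{k+1},d_k\rangle+\tfrac\lambda2\|d_k\|^2.
\tag{4.7}
$$

Third, $e_{k+1}-e_k=-\lambda d_k-(h_k-r_k)$. Monotonicity of $\nabla F$ gives $\langle r_k,m_k\rangle\le0$, and monotonicity of $\partial G$ then gives

$$
0\le\langle e_{k+1}-e_k,v_{k+1}\rangle\le-\lambda\langle d_k,v_{k+1}\rangle-\langle h_k,m_k\rangle-\langle h_k-r_k,d_k\rangle.
\tag{4.8}
$$

Add (4.6)–(4.8) and substitute the identity

$$
2\lambda\langle h_{k+1}-(h_k-r_k),d_k\rangle=\|\Delta_k\|^2-\|h_{k+1}\|^2+\|h_k-r_k\|^2-\|h_k-r_k+\lambda d_k\|^2,
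$$

dropping its last term. We have $\frac1\kappa-\frac1{2\lambda}\ge\frac\delta4$ and $L_k\le\lambda$. Therefore, with $X_k:=\langle h_k,v_k\rangle-\|h_k\|^2/(2L_k)$,

$$
\tfrac\delta4\|\Delta_k\|^2\le X_{k+1}-X_k+\langle h_k,v_k-m_k\rangle+2\ell_k+\|r_k\|\big(\|\Delta_k\|+\|h_k\|+\|r_k\|\big).
\tag{4.9}
$$

We sum (4.9) over $I$. By Lemma 4.1 and (4.3), the two boundary values of $X$, the sum of $\ell_k$ and the sum of $\|r_k\|^2$ are all $O(N^{-2})$. Also $\sum_I\|d_{k-1}\|^2\le Z+CN^{-2}$. By (3.2) and (3.4),

$$
v_k-m_k=(1-\beta_{k-1})m_{k-1}+(1-\rho_{k-1})d_{k-1}=(1-2/a)\,d_{k-1}+O(N^{-2}).
$$

Thus $\sum_I\langle h_k,v_k-m_k\rangle\le C(a-2)Z+CN^{-2}\le CN^{-2}$. The Cauchy–Schwarz inequality now gives

$$
\delta\sum_{k\in I}\|\Delta_k\|^2\le C\big(N^{-2}+N^{-1}\sqrt Z\big).
$$

Finally, (4.7) implies $\frac12\|d_k\|^2\le\ell_k+\langle\Delta_k,d_k\rangle$, and hence $\|d_k\|^2\le4\ell_k+4\|\Delta_k\|^2$. So $\delta Z\le C(N^{-2}+N^{-1}\sqrt Z)$. Since $\delta\le1$, it follows that $\delta N\sqrt Z\le C$. ∎

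### 4.3 From the losses to the primal error

**Theorem 4.1.** *Let $\kappa\ge1$, and let a run of FDPG or GFDPG with the parameters of Section 3.1 satisfy (4.1). Under Assumption 1, there is $k\in\{1,\dots,N\}$ such that*

$$
H(x(y_k))-H(x_*)\le H(x(y_k))+\tilde q(y_k)\le C(\gamma+R)LR\,\Gamma_N,
$$

$$
\operatorname{res}(y_k)\le CLR\,\Gamma_N,\qquad \|y_{k+1}-w_k\|\le CR\,B_N.
$$

*The constant $C$ depends only on $\bar a$ and $\omega$.*

*Proof.* In the normalized variables, the two lemmas give $\sum_I(\|d_k\|^2/B_N^2+N^3\ell_k)\le CN$. Since $|I|\ge N/2$, some $k\in I$ satisfies, in the original variables,

$$
\|d_k\|\le CRB_N,\qquad \ell_k\le CLR^2/N^3.
$$

By (4.3), the vector $\zeta:=\nabla F(y_k)+e_{k+1}=r_k-L_{k+1}d_k$ has norm at most $CLR\,\Gamma_N$. The definition of $\ell_k$ also gives

$$
G(z)\ge G(y_k)+\langle e_{k+1},z-y_k\rangle-\ell_k\quad\text{for all }z.
\tag{4.10}
$$

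Inserting (4.10) in (2.2) bounds the gap by $2\gamma\|\zeta\|+\ell_k$, which proves the first claim.

Now let $p:=p_{L_F}(y_k)$, so that $L_F(y_k-p)-\nabla F(y_k)\in\partial G(p)$. Adding the corresponding subgradient inequality at $y_k$ to (4.10) at $z=p$ gives $L_F\|y_k-p\|^2\le\langle\zeta,y_k-p\rangle+\ell_k$. Hence $\operatorname{res}(y_k)\le\|\zeta\|+\sqrt{L_F\ell_k}\le CLR\,\Gamma_N$. ∎

## 5 A matching lower bound

### 5.1 Trajectories and interpolation

We first take $G=0$ and $L_k=1$. As in performance estimation [6], we prescribe the points, gradients and values of a run, and then interpolate them. Our use of a new coordinate at each step is classical in lower bounds [12, Section 2.1].

A *trajectory* is an infinite family of triples (point, gradient, value) in a Hilbert space,

$$
W_k=(w_k,u_k,\phi^w_k),\qquad Y_{k+1}=(y_{k+1},h_{k+1},\phi^y_{k+1})\qquad(k\ge0),
$$

with $y_0=w_0=0$, such that $m_k=w_k-y_k$ and

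$$
y_{k+1}=w_k-u_k,\qquad m_{k+1}=\beta_km_k-\rho_ku_k,\qquad \phi^y_{k+1}\le\phi^w_k-\tfrac12\|u_k\|^2.
\tag{5.1}
$$

The last condition is the test (3.1). Step $k$ is *flat* if $h_{k+1}=u_k$ and $\phi^y_{k+1}=\phi^w_k-\|u_k\|^2$, so that its two triples come from one affine function.

We group the triples into *cells*. Cell $1$ is $\{W_0,Y_1,W_1,Y_2\}$, and cell $k\ge2$ is $\{W_k,Y_{k+1}\}$. From now on, $P=(z,u,\phi)$ denotes any triple of cell $i$, and $P'=(z',u',\phi')$ any triple of cell $j$. Define

$$
D(P,P'):=\phi-\phi'-\langle u',z-z'\rangle,\qquad S(P,P'):=D(P,P')-\frac{\|u-u'\|^2}{2\kappa}.
$$

Taylor, Hendrickx and Glineur [6] proved that finitely many triples in a Euclidean space are interpolated by a convex function with $\kappa$-Lipschitz gradient if and only if $S\ge0$ for every ordered pair.

For a trajectory $\mathcal T$ and $V\ge0$, let $V\mathcal T$ be obtained by multiplying vectors by $\sqrt V$ and values by $V$. Let $\mathcal T\oplus\mathcal T'$ be the orthogonal sum, with values added. Both operations preserve (5.1), and $S$ is linear under them. A negative $S$ in one trajectory can therefore be offset by another.

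**Lemma 5.1.** *Suppose that all triples of a trajectory satisfy*

$$
S(P,P')\ge0,\qquad \|u\|^2\le C\kappa,\qquad \phi-\phi'\ge c\log(j/i)-C\ \text{ if }i\le j.
$$

*Then for every $N\ge1$ there is a convex function with $\kappa$-Lipschitz gradient, on a space of dimension at most $2N+3$, that interpolates cells $1,\dots,N$ and is minimized at $w_J$ for some $J\le CN$.*

*Proof.* Let $M\le C$ bound $\|u\|^2/(2\kappa)$ over all triples. Take $J$ to be a large constant multiple of $N$, so that every value in cells $1,\dots,N$ is at least $\phi^w_J+2M$. Put $P_*:=(w_J,0,\phi^w_J+M)$.

For $P$ in these cells, $S(P,P_*)\ge0$ and $S(P_*,P)\ge D(W_J,P)\ge0$. Apply the interpolation theorem to these cells and $P_*$, in the span of $u_0,\dots,u_N,h_1,\dots,h_{N+1},w_J$. ∎

### 5.2 Three building blocks

The main block is a travelling wave. To see the idea, set $\beta_k=\rho_k=1$ and let $(b_k)$ be orthonormal. Then

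$$
m_k=b_k+b_{k+1},\qquad u_k=h_k=b_k-b_{k+2},\qquad \phi^y_k=0,\qquad \phi^w_k=1
$$

satisfies the recursion and the test in (5.1), with gradients that never decay. The condition $S(Y_{k+1},W_k)\ge0$ reads $1-2/\kappa\ge0$, which is the source of the threshold.

In the actual method, the wave must start from rest and must overcome the friction $1-\beta_k\approx3/k$. Both effects violate some interpolation inequalities, and two slower trajectories repair them.

Put $\psi(x):=x-1-\log x$. The next three lemmas are proved in the Appendix.

**Lemma 5.2 (drift).** *There is a trajectory $\mathcal T_1$ in $\mathbb R$, with all steps flat and $u_0=u_1$, such that*

$$
S(P,P')\ge c\,\psi(i/j),\qquad \phi-\phi'\ge c\log(j/i)-C\ \text{ if }i\le j.
$$

*It satisfies $c/(k+1)\le|u_k|\le C/(k+1)$ and $|m_k|\le C$, and hence $|w_k|\le Ck$.*

**Lemma 5.3 (diffusion).** *There is a trajectory $\mathcal T_2$ such that*

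$$
S(P,P')\ge c\,|i-j|,\qquad \phi-\phi'\ge j-i-C\ \text{ if }i\le j.
$$

*It satisfies $c\le\|u_k\|\le C$, $\|h_k\|\le C\sqrt\kappa$ and $\|w_k\|\le Ck^{1.5}$. For $k\ge2$ it also satisfies $\|h_k\|\ge c\sqrt\kappa$.*

**Lemma 5.4 (wave).** *There are constants $\varepsilon_0>0$ and $k_0$, depending only on $\bar a$, such that for $\varepsilon\le\varepsilon_0$ there is a trajectory $\mathcal T_3$ with*

$$
S(P,P')\ge-C\big(\psi(i/j)+\varepsilon|i-j|\big),\qquad |\phi-\phi'|\le C\big(1+|\log(i/j)|+\varepsilon|i-j|\big).
$$

*Its gradients have norm at most $C$, and $\|w_k\|\le Ck$. For $k>k_0$ it satisfies $\|u_k\|\ge1$ and $\|h_k\|\ge1$.*

### 5.3 The worst-case instance

**Theorem 5.1.** *Take the parameters of Section 3.1. Let $N\ge1$, $L,R>0$, $1\le\kappa\le N^3$ and $\gamma\ge2R$. There is an instance of* (P) *of dimension at most $4N+7$, with $A$ the identity, $L_F=\kappa L$, $g=\gamma\|\cdot\|$ and a dual solution of norm at most $R$, that has the following properties.*

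*From $y_0=0$, the estimates $L_1=\dots=L_{N+1}=L$ pass the test (3.1), and the resulting iterates satisfy*

$$
H(x(y_k))-H(x_*)\ge c\,\gamma LR\,\Gamma_N,\qquad \operatorname{res}(y_k)=\|\nabla F(y_k)\|\ge c\,LR\,\Gamma_N\qquad(1\le k\le N),
$$

$$
\|y_{k+1}-w_k\|\ge c\,R\,B_N\qquad(0\le k\le N).
$$

*The constant $c$ depends only on $\bar a$. The same iterates arise in the unconstrained minimization of $F$.*

*Proof.* The trajectory $\mathcal T_2$ satisfies the hypotheses of Lemma 5.1. The resulting function has a minimizer of norm at most $CN^{1.5}$.

If $\varepsilon\le\varepsilon_0$, we also use

$$
\mathcal T_3\oplus V\mathcal T_1\oplus(V\varepsilon)\mathcal T_2.
$$

By Lemmas 5.2–5.4, this sum satisfies the hypotheses of Lemma 5.1 when $V$ is a large enough constant. All its gradients have norm at least $c$: the wave ensures this for $k>k_0$, and the drift for $k\le k_0$. The resulting function has a minimizer of norm at most $C(N+\sqrt\varepsilon N^{1.5})\le C/B_N$.

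Replace each of these functions $\Phi$ by $L\mu^2\Phi(\cdot/\mu)$, where $\mu$ is $R/2$ divided by the stated bound on its minimizer. This multiplies points by $\mu$ and gradients by $L\mu$, and the test now holds with estimate $L$.

Let $F$ be the separable sum of the rescaled functions and the scalar quadratic $\tau\mapsto\frac L4(\tau-R/2)^2$. The quadratic always passes the test with estimate $L$, and its derivative at the first iterate is $-LR/8$. Thus $\nabla F$ is $\kappa L$-Lipschitz, $F$ has a minimizer $y_*$ with $\|y_*\|\le R$, and the first $N+1$ unconstrained steps pass (3.1). Moreover,

$$
\|\nabla F(w_k)\|\ge cLRB_N\quad(0\le k\le N),\qquad \|\nabla F(y_k)\|\ge cLR\,\Gamma_N\quad(1\le k\le N).
\tag{5.2}
$$

Indeed, the term $B_N$ comes from the second function if $\varepsilon\le\varepsilon_0$. Otherwise $B_N\le CN^{-1.5}$, and it comes from the first. The term $\sqrt\kappa/N^{1.5}$ comes from the first function for $k\ge2$. For $k=1$ it comes from the quadratic, because $\kappa\le N^3$.

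Now set $f:=F^*$, which is $1/(\kappa L)$-strongly convex, and $g:=\gamma\|\cdot\|$. Then $G$ is the indicator function of the ball of radius $\gamma$. By Lemma 4.1 applied with $G=0$, the unconstrained iterates $y_k$ lie within $R$ of $y_*$. So do the points $y_k-\nabla F(y_k)/\lambda$ for $\lambda\ge L_F$. Since $\gamma\ge2R$, the projection leaves all these points unchanged. The dual run therefore equals the unconstrained run, and $\operatorname{res}(y_k)=\|\nabla F(y_k)\|$.

Finally, $y_*\in\partial f(0)$, so every $x$ satisfies

$$
H(x)-H(0)\ge\langle y_*,x\rangle+\gamma\|x\|\ge\tfrac\gamma2\|x\|.
$$

Hence $x_*=0$. Since $x(y_k)=\nabla F(y_k)$, the claims follow from (5.2). ∎

**Corollary 5.1.** *Run FDPG from $y_0=0$ with standard backtracking from $L_0=L$. Fix the backtracking factor, $\kappa\ge1$ and $\gamma\ge2R$. Over all instances, in all dimensions, that satisfy Assumption 1, $L_F=\kappa L$ and $\|y_*\|\le R$, we have as $N\to\infty$*

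$$
\sup\ \min_{1\le k\le N}\{H(x(y_k))-H(x_*)\}=
\begin{cases}\Theta(\gamma LR/N^{1.5}),&\kappa<2,\\[2pt] \Theta(\gamma LR/N),&\kappa\ge2.\end{cases}
$$

*The same holds for $\operatorname{res}(y_k)$ without the factor $\gamma$.*

*Proof.* Condition (4.1) holds with $\omega$ equal to $\kappa$ times the backtracking factor, so Theorem 4.1 applies. On the instance of Theorem 5.1, standard backtracking keeps the estimate $L$ for the first $N+1$ steps. ∎

**Remark 5.1.** Take $\kappa=2$. For FDPG, $B_N$ and $\Gamma_N$ have order $1/N$. For $2+1/N\le a\le\bar a$, they have order $1/(\sqrt{a-2}\,N^{1.5})$. The bounds in [3] also involve the auxiliary point $p_{L'}(y_k)$, for any $L'$ that passes the test. On our instance with $L'=2L_F$, the gradient at that point has norm at least $\frac12\|\nabla F(y_k)\|$, so the primal lower bound holds there too. Hence the dependence on $N$ in [3, Theorem 4.1], and on both $N$ and $a-2$ in [3, Corollary 5.1 and Theorem 5.2], is best possible.

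**Remark 5.2.** A stricter test restores the faster rate for FDPG. If the right side of (3.1) is multiplied by a fixed $\theta<1$, then $\ell_k\ge\frac{1-\theta}2L\|d_k\|^2$. Inequality (4.4) and the proof of Theorem 4.1 then give $O(1/N^{1.5})$ for every fixed $\kappa$. The short steps in [8, 9] provide a margin of this kind.

## 6 Conclusions

Under the conditions stated with (1.1), we determined the worst-case best-iterate primal error and proximal gradient norm of FDPG and of GFDPG with $t_k=(k+a)/a$, up to constant factors. With standard backtracking, underestimating $L_F$ by a factor of two or more changes the rate of FDPG from $1/N^{1.5}$ to $1/N$. The choice $a>2$ prevents this loss, at the cost of an unavoidable factor $1/\sqrt{a-2}$. Our instances grow with $N$, and we do not know the corresponding rates in a fixed dimension.

## 7 Appendix

We use two elementary properties of $\psi$. First, for each $\tau>0$ there is $C_\tau$ such that

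$$
|\log x|\le\tau+C_\tau\psi(x)\qquad(x>0).
\tag{7.1}
$$

Second, if $i\ne j$ and $\min(i,j)\le k_0$, then $i/j$ is bounded away from $1$, so

$$
1+i/j+|\log(i/j)|\le C_{k_0}\psi(i/j).
\tag{7.2}
$$

### 7.1 Proof of Lemma 5.2

Let $k_1:=2/\inf_{k\ge1}\rho_k$ and $u_k:=-1/(\max(k,1)+k_1)$, and generate the points by (5.1). Then $m_1=0$ and $m_2=\rho_1|u_1|$. For $k\ge2$, $m_{k+1}$ is a convex combination of $m_k$ and $\rho_k|u_k|/(1-\beta_k)$. The latter lies in $[c,C]$ by (3.4). Thus $c\le m_k\le C$ for $k\ge2$, and

$$
w_0<y_1=w_1<y_2<w_2<y_3<\cdots.
$$

Define $\Phi$ by $\Phi(0)=0$ and a continuous derivative that equals $u_0$ on $(-\infty,0]$, equals $u_k$ on $[w_k,y_{k+1}]$, and is affine on $[y_{k+1},w_{k+1}]$. For $k\ge1$, the slope of $\Phi'$ on the last interval is

$$
0<\frac{|u_k||u_{k+1}|}{m_{k+1}}\le\frac{|u_{k+1}|}{\rho_k}\le\frac12.
$$

Take all gradients and values from $\Phi$, so that every step is flat. Since $\Phi$ is convex and $\Phi'$ is $\frac12$-Lipschitz, (2.1) gives $D\ge|u-u'|^2$. Hence $S\ge D/2$.

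We have $D(P,P')=\int_{z'}^z(\Phi'-u_j)$, and $|u_l-u_j|\ge c|1/l-1/j|$ for $l,j\ge1$. Keep only the intervals between consecutive cells. For $i>j$ this gives

$$
D\ge c\sum_{l=j+1}^i\Big(\frac1j-\frac1l\Big)\ge c\int_j^i\Big(\frac1j-\frac1t\Big)dt=c\,\psi(i/j).
$$

For $i<j$ it gives

$$
D\ge c\sum_{l=i}^{j-1}\Big(\frac1l-\frac1j\Big)\ge c\int_i^j\Big(\frac1t-\frac1j\Big)dt=c\,\psi(i/j).
$$

Finally, $\Phi$ is decreasing, varies by at most $C$ within a cell, and drops by at least $c/l$ on $[y_l,w_l]$ for $l\ge2$. This proves the estimate on the values. ∎

### 7.2 Proof of Lemma 5.3

*Step 1: a flat trajectory that is valid at large indices.* Let $\rho:=2/a$ and $n:=\lceil3\bar a\rceil$, so that $n\rho\ge6$. With $(b_k)$ orthonormal, set $\xi_0=\xi_1=0$ and $\xi_k:=b_k+\dots+b_{k+n-1}$ for $k\ge2$. Define

$$
m_k:=\sum_{l<k}\xi_l,\qquad u_0:=0,\qquad u_k:=-\frac{\xi_k+(1-\beta_k)m_k}{\rho_k}\quad(k\ge1).
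$$

These vectors satisfy the recursion in (5.1). Make every step flat, with $\phi^y_1:=0$ and

$$
\phi^y_{k+1}:=-\nu(k-1)\quad(k\ge1),\qquad \nu:=\frac{7n^2}{2\rho}+\frac n{\rho^2}.
$$

All triples of cell $1$ are zero, and $S=0$ within every cell.

Let $K(x):=(n-|x|)_+$, whose sum over the integers is $n^2$. For $j,l\ge2$,

$$
\langle\xi_j,\xi_l\rangle=K(l-j),\qquad \langle m_j,m_l\rangle=n^2\min(j,l)+O(1).
$$

Hence $u_k=-\xi_k/\rho+O(k^{-1/2})$ and $\|w_k\|\le Ck^{1.5}$. The numbers

$$
\pi(j,l):=-\langle u_j,y_{l+1}-y_l\rangle=\langle u_j,u_l\rangle-\langle u_j,m_l\rangle
$$

are uniformly bounded. With $x:=l-j$, (3.4) gives

$$
\pi(j,l)=\frac{K(x)}{\rho^2}+\frac1\rho\Big(\sum_{p<x}K(p)+3n^2\min(1,l/j)\Big)+o(1),
$$

uniformly as $\min(j,l)\to\infty$.

For $x\ge1$, put $\bar x:=\min(x,n)$. Then $K(x)=n-\bar x$ and

$$
\sum_{p<x}K(p)=\tfrac12\big(n^2+n\bar x+(\bar x-1)(n-\bar x)\big)\ge\tfrac12(n^2+n\bar x).
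$$

For $x\le0$ we have $K(x)\le n$ and $\sum_{p<x}K(p)\le\frac12(n^2-n)$. Since $n\rho\ge6$, it follows that

$$
\pi(j,l)-\nu\ge\frac2{\rho^2}-o(1)\quad(l>j),\qquad \nu-\pi(j,l)\ge\frac2{\rho^2}-o(1)\quad(l\le j).
\tag{7.3}
$$

By flatness, for every $P'$ in cell $j$,

$$
D(Y_{i+1},P')=\begin{cases}\sum_{l=j+1}^i(\pi(j,l)-\nu),&i>j,\\[2pt] \sum_{l=i+1}^j(\nu-\pi(j,l)),&i<j.\end{cases}
$$

In addition,

$$
D(W_i,P')-D(Y_{i+1},P')=\|u_i\|^2-\langle u_i,u_j\rangle\ge-o(1),\qquad \tfrac12\|u_i-u_j\|^2\le\frac{|i-j|}{\rho^2}+o(1).
$$

By (7.3), and because $\kappa\ge1\ge\rho$, there is a constant $k_2$ such that $S\ge\frac12|i-j|$ whenever $\min(i,j)\ge k_2$.

*Step 2: small indices.* The same sums give $S\ge\frac12|i-j|-C$ if $i<k_2\le j$, and $S\ge-C|i-j|$ if $j<k_2$. In the latter case $|i-j|\le k_2(1+i/j)$. By (7.2), all pairs therefore satisfy

$$
S\ge\tfrac12|i-j|-C\psi(i/j).
$$

Take the orthogonal sum with a large constant multiple of $\mathcal T_1$. The resulting flat trajectory has $S\ge\frac12|i-j|$ for all pairs, $u_0=u_1$, $c\le\|u_k\|\le C$, and bounded $\pi(j,l)$. It also satisfies the required bounds on values and points.

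*Step 3: enlarging $h_k$.* Let $b$ be a new orthogonal unit vector, and let $0<\eta\le\frac12$. For every $k\ge1$, increase $\phi^y_{k+1}$ by $\frac\eta2\|u_k\|^2$ and set

$$
h_{k+1}:=(1-\eta)u_k+\eta\sqrt\kappa\,\|u_k\|\,b.
$$

Then (5.1) still holds, and

$$
D(Y_{k+1},W_k)=D(W_k,Y_{k+1})=\tfrac\eta2\|u_k\|^2\ge\eta^2\|u_k\|^2\ge\frac{\|h_{k+1}-u_k\|^2}{2\kappa}.
$$

In cell $1$, the triples $W_0$ and $Y_1=W_1$ come from one affine function, and $D(W_0,Y_2)=D(W_1,Y_2)+\eta\|u_1\|^2$. So $S\ge0$ within every cell.

For $i\ne j$, the values and the quadratic term in $S$ change by $O(\eta)$, uniformly in $\kappa$. The linear term changes by $O(\eta|i-j|)$, because $\pi$ and $u_k$ are bounded. A small constant $\eta$ thus leaves $S\ge\frac14|i-j|$, and gives $c\sqrt\kappa\le\|h_k\|\le C\sqrt\kappa$ for $k\ge2$. ∎

### 7.3 Proof of Lemma 5.4

We choose $\varepsilon_0\le1$ small and $k_0\ge10$ large in Step 2. Until then, no constant depends on them.

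*Step 1: construction.* For $k\ge1$ put $\eta_k:=8\sqrt{\varepsilon+1/k}$. Then $\eta_k\ge8\delta$ and $\eta_k-\eta_{k+1}=O(\eta_k^2)$. Let all the vectors $b_k,b'_k$ be orthonormal. Set $m_0=m_1=m_2=0$, $u_0=0$, and

$$
m_k:=b_k+b_{k+1}+\sqrt{\eta_k}\,b'_k\quad(k\ge3),\qquad u_k:=\frac{\beta_km_k-m_{k+1}}{\rho_k}\quad(k\ge1).
$$

Make the steps $k<k_0$ flat. For $k\ge k_0$ set

$$
h_{k+1}:=(1-\eta_{k+1})u_{k+1},\qquad \phi^y_{k+1}:=\phi^w_k-\tfrac12\|u_k\|^2.
$$

The values are then determined by $\phi^w_0:=0$ and

$$
\phi^w_k:=\phi^y_k+\langle u_k,m_k\rangle-\eta_k^2\|u_k\|^2\qquad(k\ge1).
\tag{7.4}
$$

This is a trajectory, and all triples of cell $1$ are zero. The vectors $m_k,u_k,h_k$ are bounded, so $\|w_k\|\le Ck$. By (3.4),

$$
u_k=m_k-m_{k+1}+O(\eta_k^2),\qquad y_{k+1}-y_k=m_{k+1}+O(\eta_k^2).
\tag{7.5}
$$

Moreover, $u_k$ is exactly orthogonal to $m_l$, $u_l$ and $y_{l+1}-y_l$ whenever $|l-k|\ge3$. Every inner product in $S$ therefore involves a bounded number of nonzero terms.

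*Step 2: cells $i,j\ge k_0$.* Write $P\in\{Y_l,W_l\}$ and $P'\in\{Y_k,W_k\}$, and put $x:=l-k$ and $\eta:=\eta_k$. Let $\chi=1$ if $P=Y_l$ and $\chi=0$ otherwise, and define $\chi'$ likewise for $P'$.

Within a bounded distance of the index $k$ we have $\langle m_p,m_{p+s}\rangle=\varrho_s+O(\eta^2)$, where

$$
\varrho_0=2+\eta,\qquad \varrho_{\pm1}=1,\qquad \varrho_s=0\quad(|s|\ge2).
$$

For $|x|\le2$, (7.5) gives the following, up to $O(\eta^2)$:

$$
\begin{aligned}
-\langle u_k,y_l-y_k\rangle&=\varrho_0-\varrho_x,\\
-\langle u_k,m_l\rangle&=\varrho_{x-1}-\varrho_x,\\
\langle u_k,u_l\rangle&=U_x:=2\varrho_x-\varrho_{x-1}-\varrho_{x+1}.
\end{aligned}
$$

Here $U_0=2+2\eta$, $U_{\pm1}=-\eta$, $U_{\pm2}=-1$, and $U_x=0$ otherwise. By the exact orthogonality above, the three formulas also hold for $|x|\ge3$.

In particular, $\langle u_k,m_k\rangle$ and $\frac12\|u_k\|^2$ both equal $1+\eta+O(\eta^2)$. Hence

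$$
\phi^w_k=\phi^y_k+1+\eta_k+O(\eta_k^2),\qquad \phi^y_{k+1}-\phi^y_k=O(\varepsilon+1/k).
\tag{7.6}
$$

By (7.4), the affine function defined by $P'$ has value $\phi^y_k+O(\eta^2)$ at $y_k$, and its slope is $(1-\chi'\eta)u_k$. Consequently, for $|x|\le2$ and up to $O(\eta^2)$,

$$
D(P,P')=(1-\chi)(1+\eta)+(1-\chi'\eta)\big[\varrho_0-\varrho_x+(1-\chi)(\varrho_{x-1}-\varrho_x)\big],
$$

$$
\tfrac12\|u-u'\|^2=\big(1-(\chi+\chi')\eta\big)(U_0-U_x).
$$

For $|x|\ge3$, the same two formulas hold with error $O(\eta_{k_0})+|\phi^y_l-\phi^y_k|$. By (7.6), this error is

$$
O\big(\eta_{k_0}+|\log(i/j)|+\varepsilon|i-j|\big).
\tag{7.7}
$$

Substitution gives the following values of $D-\frac14\|u-u'\|^2$.

| | $x\le-3$ | $x=-2$ | $x=-1$ | $x=1$ | $x=2$ | $x\ge3$ |
|---|---|---|---|---|---|---|
| $P=Y_l$ | $1$ | $1/2$ | $\eta/2$ | $\eta/2$ | $1/2$ | $1$ |
| $P=W_l$ | $2$ | $3/2$ | $\eta/2+\chi'\eta$ | $2$ | $5/2$ | $2$ |

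The three entries containing $\eta$ have error $O(\eta^2)$. The other entries with $|x|\le2$ have error $O(\eta)$, and the outer columns have error (7.7).

If $\kappa\ge2$, then $S$ is at least the tabulated quantity. If $\kappa<2$, it is smaller by $\frac\delta{2\kappa}\cdot\frac12\|u-u'\|^2$. For small $\eta_{k_0}$ this difference is at most $2\delta\le\eta/4$, because $\frac12\|u-u'\|^2\le3+O(\eta_{k_0})\le4$.

For $x=0$, (7.4) gives directly

$$
S(Y_k,W_k)=\Big(1-\frac1{2\kappa}\Big)\eta^2\|u_k\|^2,\qquad S(W_k,Y_k)=\eta+O(\eta^2).
$$

Now fix $\varepsilon_0$ and $k_0$ so that $8\sqrt{\varepsilon_0+1/k_0}$ is small enough for these error terms to be absorbed. Then $S\ge0$ for $|x|\le2$, which includes all pairs within one cell. For $|x|\ge3$,

$$
S\ge\tfrac12-C|\log(i/j)|-C\varepsilon|i-j|\ge-C\big(\psi(i/j)+\varepsilon|i-j|\big),
$$

by (7.1). The same choice gives $\|u_k\|\ge1$ and $\|h_k\|\ge1$ for $k>k_0$.

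*Step 3: the remaining pairs.* The first $k_0$ steps change the values by at most $C$. Together with (7.6), this proves the stated bound on $|\phi-\phi'|$ for all pairs.

The other terms of $S$ are bounded, by Step 1. If $\min(i,j)<k_0$ and $i\ne j$, the required bound on $S$ therefore follows from (7.2). If $i=j<k_0$, then $S=0$ by flatness. ∎
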